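# The Price of a Surrogate Dual Set: Deployment Complexity of Constrained Feedback Optimization with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal–dual feedback controllers confine their multipliers to a surrogate set, a simplex of user-chosen radius $b$. Under decision-dependent distributions, their guarantees require a small-gain condition. We determine the cost of reaching a performatively stable saddle point when this condition fails. For $M$ affine output constraints and duality gap $\Delta$, the worst-case number of deployments is $M^{\Theta(b^2/\Delta)}$ when $M$ is large, with no dependence on the dimension of the plant. The exponent is identified in all parameters up to an absolute constant. The upper bound uses a Gaussian dither, which replaces the exponent $\Delta^{-2}$ of sparse enumeration by $\Delta^{-1}$. For smooth convex constraints the same dependence on $M$ and $\Delta$ holds below an explicit critical radius. Above that radius, a single constraint can force exponentially many deployments.

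## 1 Introduction

In online feedback optimization (OFO), an optimization algorithm runs in closed loop with a plant, and measurements take the place of a model [2, 3]. Lauand and Dall'Anese [1] extended this approach to constrained problems whose random parameters react to the input. We work with the time-invariant form of their model,
$$
y=h(u,\Phi):=Fu+G\Phi+Dr,\qquad \Phi\sim\mathcal D(u),\tag{1}
$$
with input $u\in\mathcal U\subset\mathbb R^d$, output $y\in\mathbb R^m$, and unknown distributional map $\mathcal D$. The cost is $\mathsf E[g_u(u,\Phi)+g_y(y)]$ and the constraints are $\mathsf E[g_i(y)]\le0$ for $1\le i\le M$. With the distribution frozen at $\mathcal D(u)$, the regularized Lagrangian is
$$
\bar{\mathcal L}(v,\lambda;u)=\mathsf E_{\Phi\sim\mathcal D(u)}\Big[g_u(v,\Phi)+\Big(g_y+\sum_i\lambda_ig_i\Big)(h(v,\Phi))\Big]+\frac\mu2\|v\|^2-\frac\eta2\|\lambda\|^2 .
$$

The size of the true multipliers is unknown, so [1] restricts them to a surrogate set
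$$
\mathcal H=\Big\{\lambda\in\mathbb R^M_+:\ \sum_i\lambda_i\le b\Big\}.
$$
A pair $(u,\lambda)\in\mathcal U\times\mathcal H$ is *performatively stable* if it is a saddle point of $\bar{\mathcal L}(\cdot,\cdot\,;u)$ on this set. Equivalently, the following gap vanishes:
$$
\operatorname{Gap}(u,\lambda):=\max_{\lambda'\in\mathcal H}\bar{\mathcal L}(u,\lambda';u)-\min_{v\in\mathcal U}\bar{\mathcal L}(v,\lambda;u).\tag{2}
$$

The tracking bound of [1, Thm. 2.5] assumes $L_\Psi L_\nu<\min\{\mu,\eta\}$, where $L_\nu$ is the sensitivity of $\mathcal D$ and $L_\Psi$ is a Lipschitz constant of the primal–dual operator. This small-gain condition is restrictive in three ways: (i) it is empty when $\eta=0$; (ii) the constant $L_\Psi$ grows with $M$; and (iii) for curved constraints it also grows with $b$, which must be large for $\mathcal H$ to contain the true multipliers.

Without the condition, stable points in $\mathcal U\times\mathcal H$ still exist by Kakutani's theorem, but the primal–dual recursion can be repelled from them (Section 3). We therefore ask: *how many inputs must a controller try before it finds one, and how does this number depend on the radius of the surrogate set?*

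**Contributions:** Suppose that the primal loop is strongly monotone, with modulus $\mu_\circ$, when the multiplier is held fixed. For affine constraints this concerns the cost alone, and the constraints may be arbitrarily sensitive to the decision. Let $J$ bound the constraint gradients and put $L_\Phi=\|G\|L_\nu$. We show that, for affine constraints, the worst-case number of deployments needed to reach gap $\Delta$ is
$$
M^{\Theta(\chi)},\qquad \chi:=\frac{L_\Phi^2J^2\,b^2}{\mu_\circ\,\Delta}.\tag{3}
$$
The upper bound holds up to a dimension-free factor $C\log(2+1/\Delta)$. The lower bound holds for every adaptive randomized controller, once $\chi$ exceeds an absolute constant and $M\ge\chi^2(1+\eta b^2/\Delta)^2$. Thus the surrogate set makes the problem polynomial in $M$ at each fixed accuracy, and the degree of the polynomial is necessarily quadratic in $b$.

For smooth convex constraints we find a critical radius $b_\star$. If $b<b_\star$, then $M^{O(1/\Delta)}$ deployments suffice in every dimension. If $b>b_\star$, then $e^{\Omega(d)}$ deployments can be necessary with $M=1$ and fixed $\Delta$.

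The main technical point is the exponent $1/\Delta$. Multipliers with $k$ nonzero entries locate a stable point to within $k^{-1/2}$, and the gap grows linearly with constraint violation. Enumerating them therefore gives only $M^{O(1/\Delta^2)}$. We instead show that some *Gaussian distribution* produces good inputs with probability at least one half. Sampling it from a slightly wrong center is much cheaper than locating that center accurately.

**Relevant Literature:** *Optimization with Decision-Dependent Distributions.* Performative stability was introduced in [4]. The closest algorithmic results are [1], [5] on saddle points, and [6] on decision-dependent affine constraints. All assume a small-gain condition on the full problem, and [6] also assumes that the constraint matrix has full row rank. For a fixed feasible set, [7] proves PPAD-hardness and a $2^{\Omega(d)}$ query bound just beyond the contraction threshold, while [8] removes sensitivity assumptions by allowing *mixtures* of decisions. We return a single decision and allow the feasible set to move.

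*Approximation of Equilibria.* Sparse approximation in a convex hull is due to Maurey [9]. Sampling arguments of this kind underlie the schemes in [10–13], whose exponents are quadratic in the inverse accuracy. Solving an averaged fixed-point problem and then invoking concentration is the purification argument for Lipschitz games [14]. We combine it with a change of measure. We also borrow the augmented Lagrangian [15] and a basic inequality for least squares over convex sets [16]. Our lower bounds use a hidden path as in [17, 18], analyzed with the random-direction technique of [19]. The Euclidean fixed-point bound in Lemma 4.4 is essentially Rubinstein's [18]. We give a short proof of the form needed here.

## 2 Main Results

### 2.1 Preliminaries

**Notation:** The Euclidean norm and its operator norm are written $\|\cdot\|$, and $\|X\|_p=(\mathsf E\|X\|^p)^{1/p}$ for a random vector $X$ and $p\in\{2,4\}$. Projection onto a closed convex set $K$ is $\Pi_K$, the unit ball of $\mathbb R^n$ is $\mathbb B^n$, and $\xi$ is a standard Gaussian vector. Put $\Gamma_M=\sqrt{2\log(2M)}$. The set $\mathcal H_k$ consists of all averages of $k$ vertices of $\mathcal H$, repetitions allowed, so that $|\mathcal H_k|\le(2M)^k$.

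The first four assumptions follow those of [1].

**(A1)** The functions $g_y$, $g_i$ and $g_u(\cdot,\Phi)$ are convex and differentiable. The gradients $\nabla g_y$ and $\nabla g_i$ are Lipschitz with constants $L_y$ and $L_\Xi$, and
$$
\|\nabla_ug_u(u,\Phi)-\nabla_ug_u(u',\Phi')\|\le L_u(\|u-u'\|+\|\Phi-\Phi'\|).
$$
A constant $b^\bullet$ bounds $|g_i(0)|$ and the norms of all these gradients at the origin, and $|g_u(0,\Phi)|\le b^\bullet(1+\|\Phi\|^2)$.

**(A2)** The set $\mathcal U\subset b^\bullet\mathbb B^d$ is nonempty, convex and compact. Also $\mu,b>0$ and $\eta\ge0$.

**(A3)** $\mathcal D(u)$ is the law of $\nu(u,\gamma)$, where the law of $\gamma$ is fixed and $\|\nu(u,\gamma)-\nu(u',\gamma)\|_2\le L_\nu\|u-u'\|$. With $y(u):=h(u,\nu(u,\gamma))$, both $\|\nu(u,\gamma)\|_4$ and $\|y(u)\|_4$ are at most $b^\bullet$.

**(A4)** Given the history $\mathcal F_n$, which determines $u_n$, the parameter $\Phi_n$ has law $\mathcal D(u_n)$. The controller observes $\nabla_ug_u(u_n,\Phi_n)$ and a measurement $\hat y_n$ with $\mathsf E[\|\hat y_n-y_n\|^4\mid\mathcal F_n]\le\varepsilon_m^4$.

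The mean feedback signals at the input $u$ are
$$
\begin{gathered}
\bar y(u)=\mathsf E\,y(u),\qquad c_i(u)=\mathsf E\,g_i(y(u)),\qquad a_i(u)=F^\top\mathsf E\,\nabla g_i(y(u)),\\
A_0(u)=\mu u+\mathsf E\big[\nabla_ug_u(u,\nu(u,\gamma))+F^\top\nabla g_y(y(u))\big].
\end{gathered}\tag{4}
$$
Thus $A_\lambda(u):=A_0(u)+\sum_i\lambda_ia_i(u)$ is the gradient of $\bar{\mathcal L}(\cdot,\lambda;u)$ at $u$. The last assumption replaces the small-gain condition.

**(A5)** There is $\mu_\circ\in(0,\mu]$ such that $(A_\lambda(u)-A_\lambda(u'))^\top(u-u')\ge\mu_\circ\|u-u'\|^2$ for all $u,u'\in\mathcal U$ and $\lambda\in\mathcal H$.

The small-gain condition implies (A5), by parts (ii) and (iv) of [1, Lemma 2.1].

Fix $J>0$ with $\|\nabla g_i(y(u))\|_2\le J$ for all $i$ and $u$, which is possible by (A1) and (A3). We take $L_\Phi>0$ and put $\ell=\|F\|+L_\Phi$. The *problem constants* are $\mu,\mu_\circ,b,b^\bullet,J,L_u,L_y,L_\Xi,L_\nu,\|F\|,\|G\|$. The letter $C$ denotes a quantity depending only on these, and in particular not on $M$, $\eta$, $\Delta$ or any dimension.

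The controller knows the problem constants, $F$, $\mathcal U$, $\eta$ and the functions in (A1). A *deployment* applies an input $u\in\mathcal U$ and returns (4). The lower bounds hold even if it returns all of $\mathcal D(u)$. Corollary 2.4 treats the noisy measurements of (A4).

### 2.2 Analysis of the Deployment Complexity

One deployment suffices to test a candidate input. Define the certificate $\mathcal C=\mathcal C^{\rm p}+\mathcal C^{\rm d}$ by
$$
\begin{aligned}
\mathcal C^{\rm p}(u,\lambda)&=\max_{v\in\mathcal U}\Big\{A_\lambda(u)^\top(u-v)-\frac\mu2\|u-v\|^2\Big\},\\
\mathcal C^{\rm d}(u,\lambda)&=\max_{\lambda'\in\mathcal H}\Big\{(\lambda'-\lambda)^\top c(u)-\frac\eta2\|\lambda'\|^2+\frac\eta2\|\lambda\|^2\Big\}.
\end{aligned}
$$

**Lemma 2.1.** *Suppose that (A1)–(A3) hold, and let $L_b=L_y+bL_\Xi$. Then,*

(i) *Each $A_\lambda$, $\lambda\in\mathcal H$, is Lipschitz with constant $\beta:=\mu+L_u(1+L_\nu)+\|F\|L_b\ell$. Each $c_i$ is $J\ell$-Lipschitz, and $\|a_i(u)\|\le J\ell$.*

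(ii) *(A5) holds with $\mu_\circ=\mu(b)$ whenever*
$$
\mu(b):=\mu-L_uL_\nu-\tfrac14(L_y+bL_\Xi)L_\Phi^2>0.\tag{5}
$$

(iii) *$\operatorname{Gap}\le\mathcal C$. The certificate is convex in $\lambda$ and $C$-Lipschitz in $u$.*

(iv) *If $\bar c\in\mathbb R^M$ and $\lambda\in\mathcal H$ satisfy $(\lambda'-\lambda)^\top(\bar c-\eta\lambda)\le0$ for all $\lambda'\in\mathcal H$, then $\mathcal C^{\rm d}(u,\lambda)\le2b\|c(u)-\bar c\|_\infty$.*

Both schemes below generate a list of candidate inputs and deploy each one. They return the pair that minimizes $\mathcal C$ over the candidates and over $\lambda\in\mathcal H$.

**Scheme I (affine constraints).** Let $g(y)=(g_i(y))_i=By+g(0)$, so that the rows of $B$ have norm at most $J$. Put
$$
t=L_\Phi^2/\mu_\circ,\qquad k=\lceil24\chi\rceil,\qquad\sigma=bJ/(k\Gamma_M).
$$
For $s\in\mathbb R^m$ define
$$
P(s)=B^\top\lambda(s),\qquad\lambda(s)\in\arg\max_{\lambda\in\mathcal H}\Big\{\lambda^\top g(s)-\frac\eta2\|\lambda\|^2-\frac t2\|B^\top\lambda\|^2\Big\}.\tag{6}
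$$
A trial draws $\hat\lambda$ uniformly from $\mathcal H_k$, forms the dithered price $q=B^\top\hat\lambda+\sigma\xi$, and runs
$$
u_{n+1}=\Pi_{\mathcal U}\big\{u_n-\alpha\big[A_0(u_n)+F^\top P(\bar y(u_n)+tq)\big]\big\}\tag{7}
$$
for $C\log(2+1/\Delta)$ steps, with $\alpha=\frac12\mu_\circ(\beta+\|F\|\ell/t)^{-2}$. The last iterate is a candidate. The scheme performs $12(2M)^{3k}$ independent trials.

**Theorem 2.2.** *Suppose that (A1)–(A3) and (A5) hold and that the constraints are affine. With probability at least $0.95$, Scheme I returns a pair with $\operatorname{Gap}\le\Delta$. Its number of deployments is at most*
$$
C\,(2M)^{3\lceil24\chi\rceil}\log(2+1/\Delta).
$$

For curved constraints the gradients move with the input, so there is no fixed polytope of prices. The second scheme learns a substitute for it.

**Scheme II (convex constraints).** Put $\kappa=\beta/\mu_\circ$ and
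$$
\chi'=\kappa^4\frac{\ell^2J^2b^2}{\mu_\circ\Delta},\qquad k=\lceil304\chi'\rceil,\qquad R=\frac{2bJ\ell}{\mu_\circ},\qquad\sigma=\frac R{k\Gamma_M},\qquad\alpha=\frac{\mu_\circ}{\beta^2}.
$$
For each $\lambda\in\mathcal H_k$, run the primal recursion with frozen multiplier,
$$
x_{n+1}=\phi_\lambda(x_n):=\Pi_{\mathcal U}x_n-\alpha A_\lambda(\Pi_{\mathcal U}x_n),\tag{8}
$$
for $C\log(2+1/\Delta)$ steps, and call the last iterate $\hat x^\lambda$. Let $K$ be the convex hull of these points. The candidates are $12(2M)^{9k}$ independent copies of $\Pi_{\mathcal U}\Pi_K(\hat x^{\hat\lambda}+\sigma\xi)$, with $\hat\lambda$ uniform on $\mathcal H_k$.

**Theorem 2.3.** *Suppose that (A1)–(A3) and (A5) hold. With probability at least $0.95$, Scheme II returns a pair with $\operatorname{Gap}\le\Delta$. Its number of deployments is at most*
$$
C\,(2M)^{9\lceil304\chi'\rceil}\log(2+1/\Delta).
$$

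Noisy feedback changes these exponents only by a constant factor.

**Corollary 2.4.** *In either theorem, let $N$ be the bound on the number of deployments. Suppose that only the observations in (A4) are available, with $\Delta\le1$ and $\varepsilon_m\le\Delta/C$. Then gap $\Delta$ is reached with probability at least $0.9$ within $CMN^2/\Delta^2$ time steps.*

We turn to lower bounds. A *family* is a set of instances that differ only in $\mathcal D$. It *requires $N$ deployments* if every randomized controller that uses at most $N$ deployments fails to reach the stated gap, with probability greater than $1/2$, on some member.

**Theorem 2.5.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\mu_\circ=\mu$, $b$, $J$, $L_\Phi$, $\Delta$ be positive, let $\eta\ge0$, and suppose that*
$$
\chi\ge C_0,\qquad M\ge\chi^2(1+\eta b^2/\Delta)^2 .
$$
*Then some family with these parameters and $M$ affine constraints requires $M^{c_0\chi}$ deployments to reach gap $\Delta$. Its members satisfy (A1)–(A3), (A5) and Slater's condition, with problem constants that do not depend on $M$ or $\Delta$.*

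This family has $\kappa=1$ and $\ell\le2L_\Phi$, so $\chi'\le4\chi$. Both upper bounds are therefore attained on it, up to absolute constants in the exponent.

Finally, when $L_\Xi>0$, condition (5) reads
$$
b<b_\star:=\frac1{L_\Xi}\Big[\frac{4(\mu-L_uL_\nu)}{L_\Phi^2}-L_y\Big].
$$
This radius does not involve $\eta$, $F$ or $M$, and it cannot be increased.

**Theorem 2.6.** *Fix $\mu,b,L_\nu,\|G\|>0$ and $\eta,L_u,L_y,L_\Xi\ge0$ with $\mu(b)<0$. There is $\Delta_0>0$ such that, for all large $n$, some family with these parameters, $M=1$ and $d=m=n+1$ requires $e^{c_0n}$ deployments to reach gap $\Delta_0$. Its members satisfy Slater's condition, and (A1)–(A3) with constants independent of $n$.*

## 3 Illustrative Example

We give an exact calculation in place of a simulation. It shows that the recursion of [1] can be unstable in the regime covered here.

**Setup:** Consider $M$ feeders on a ring, with $M$ divisible by four. The input $u_i$ curtails feeder $i$, and flexible loads react to the curtailment of its neighbors:
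$$
y=\tfrac1M\mathbf 1-u+\Phi,\qquad\Phi=Wu,\qquad W=2(Z-Z^\top),
$$
where $Z$ is the cyclic shift. Take $g_i(y)=y_i$, $g_u=g_y=0$, $\mu=\eta=b=1$ and $\mathcal U=2\mathbb B^M$.

**Results:** Here $A_\lambda(u)=u-\lambda$, so (A5) holds with $\mu_\circ=1$. At a stable pair $u=\lambda$, and $\lambda$ solves the variational inequality on $\mathcal H$ for the strongly monotone map $\lambda\mapsto(2I-W)\lambda-\mathbf 1/M$. The unique stable pair is thus $u=\lambda=\mathbf 1/(2M)$, which is interior to $\mathcal U\times\mathcal H$.

Near this pair, the primal–dual recursion of [1] with exact measurements is affine. Since $4\mathrm i$ is an eigenvalue of $W$, the recursion has the eigenvalue $1+\alpha s$ with $s=-1+\sqrt{-1+4\mathrm i}$. As
$$
\operatorname{Re}s=-1+\sqrt{(\sqrt{17}-1)/2}>0,
$$
the pair is unstable for every step-size $\alpha>0$. Theorem 2.2 applies with $\chi=16/\Delta$ for every size of the ring, and does not use the linearity of the response.

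## 4 Technical Proofs

We use two standard facts about Gaussian vectors. The first follows from the Gaussian concentration inequality [20, Thm. 5.5 and Sec. 2.5]: if $f_1,\dots,f_N$ are real and $L$-Lipschitz, then
$$
\mathsf E\max_{i\le N}\big(f_i(\xi)-\mathsf Ef_i(\xi)\big)\le L\sqrt{2\log N}.\tag{9}
$$
The second follows from the Sudakov–Fernique inequality [21, Sec. 7.2]. With $w(S)=\mathsf E\sup_{x\in S}\xi^\top x$ denoting the Gaussian width of a bounded set,
$$
w(\phi(S))\le\rho\,w(S)\quad\text{for every $\rho$-Lipschitz map }\phi.\tag{10}
$$
Recall also that if $A$ is $\mu'$-strongly monotone and $\beta'$-Lipschitz, then $I-(\mu'/\beta'^2)A$ is a contraction with factor $\sqrt{1-(\mu'/\beta')^2}$.

*Proof of Lemma 2.1.* Part (i). We have $\|y(u)-y(u')\|_2\le\ell\|u-u'\|$, which with (A1) gives the constant $\beta$. By convexity,
$$
c_i(u)-c_i(u')\le\mathsf E\big[\nabla g_i(y(u))^\top(y(u)-y(u'))\big]\le J\ell\|u-u'\|.
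$$
Also $\|a_i(u)\|\le\|F\|J\le J\ell$.

Part (ii). Let $\tilde u=u-u'$ and $\tilde\Phi=\nu(u,\gamma)-\nu(u',\gamma)$. Let $\tilde p$ be the difference of the gradients of $g_y+\sum_i\lambda_ig_i$ at $y(u)$ and $y(u')$. If $L_b=0$, then $\tilde p=0$. Otherwise cocoercivity gives $\tilde p^\top(F\tilde u+G\tilde\Phi)\ge\|\tilde p\|^2/L_b$. In both cases
$$
\tilde p^\top F\tilde u\ge-\tfrac14L_b\|G\tilde\Phi\|^2 .
$$
By convexity and (A1), the term $\nabla_ug_u$ contributes at least $-L_u\|\tilde\Phi\|\|\tilde u\|$. Add $\mu\|\tilde u\|^2$ and take expectations.

Part (iii). The term $\mathcal C^{\rm d}$ equals $\max_{\lambda'}\bar{\mathcal L}(u,\lambda';u)-\bar{\mathcal L}(u,\lambda;u)$. Since $\bar{\mathcal L}(\cdot,\lambda;u)$ is $\mu$-strongly convex, $\mathcal C^{\rm p}$ dominates $\bar{\mathcal L}(u,\lambda;u)-\min_v\bar{\mathcal L}(v,\lambda;u)$. Both terms are maxima of functions that are convex in $\lambda$ and $C$-Lipschitz in $u$.

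Part (iv). By concavity, $\mathcal C^{\rm d}(u,\lambda)\le\max_{\lambda'}(\lambda'-\lambda)^\top(c(u)-\eta\lambda)\le\max_{\lambda'}(\lambda'-\lambda)^\top(c(u)-\bar c)$. Now use $\sum_i|\lambda'_i-\lambda_i|\le2b$. ∎

The next lemma collects Maurey's bound and the cost of shifting a Gaussian.

**Lemma 4.1.** (i) *If $v_1,\dots,v_M$ have norm at most $V$ and $\lambda\in\mathcal H$, then some $\hat\lambda\in\mathcal H_k$ satisfies $\|\sum_i(\lambda_i-\hat\lambda_i)v_i\|\le bV/\sqrt k$.*

(ii) *If $E$ is a Borel set with $\mathsf P(x+\sigma\xi\in E)\ge\frac12$, then $\mathsf P(x'+\sigma\xi\in E)\ge\frac14e^{-\|x-x'\|^2/\sigma^2}$.*

*Proof.* For (i), average $k$ independent random vertices of $\mathcal H$ with mean $\lambda$. The expected squared error is at most $b^2V^2/k$. For (ii), the density of $\mathcal N(x,\sigma^2I)$ relative to $\mathcal N(x',\sigma^2I)$ has second moment $e^{\|x-x'\|^2/\sigma^2}$ under the latter law. Apply the Cauchy–Schwarz inequality. ∎

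*Proof of Theorem 2.2.* **Step 1: each trial converges, and its outcome is Lipschitz in the price.** The optimality condition in (6) is
$$
(\lambda'-\lambda(s))^\top\big(g(s)-tBP(s)-\eta\lambda(s)\big)\le0,\qquad\lambda'\in\mathcal H.\tag{11}
$$
Adding two instances gives $(P(s)-P(s'))^\top(s-s')\ge t\|P(s)-P(s')\|^2$. Hence $P$ is well defined, even if $\eta=0$, and is $1/t$-Lipschitz.

Let $A^q(u)=A_0(u)+F^\top P(\bar y(u)+tq)$. For two pairs $(u,q)$ and $(u',q')$, write $\tilde u$, $\tilde q$ and $\tilde p$ for the differences of the inputs, the prices and the values of $P$. The map $u\mapsto\bar y(u)-Fu$ is $L_\Phi$-Lipschitz. Using (A5) and then $L_\Phi^2=t\mu_\circ$, we obtain
$$
\begin{aligned}
(A^q(u)-A^{q'}(u'))^\top\tilde u&\ge\mu_\circ\|\tilde u\|^2+t\|\tilde p\|^2-L_\Phi\|\tilde p\|\|\tilde u\|-t\|\tilde p\|\|\tilde q\|\\
&\ge\frac{\mu_\circ}2\|\tilde u\|^2+\frac t2\|\tilde p\|^2-t\|\tilde p\|\|\tilde q\|.
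\end{aligned}\tag{12}
$$
Taking $q=q'$ shows that $A^q$ is $\mu_\circ/2$-strongly monotone. It is also $(\beta+\|F\|\ell/t)$-Lipschitz. So (7) is a contraction, and its fixed point $u^q$ solves the variational inequality for $A^q$ on $\mathcal U$.

Put $\lambda^q=\lambda(\bar y(u^q)+tq)$ and $p^q=B^\top\lambda^q$. At $u=u^q$ and $u'=u^{q'}$ the left side of (12) is nonpositive, so
$$
\|p^q-p^{q'}\|\le2\|q-q'\|.\tag{13}
$$
Since $A^q(u^q)=A_{\lambda^q}(u^q)$, we have $\mathcal C^{\rm p}(u^q,\lambda^q)=0$. By (11), Lemma 2.1 (iv) applies with $\bar c=c(u^q)+tB(q-p^q)$. Therefore
$$
\mathcal C(u^q,\lambda^q)\le2tb\,\|B(p^q-q)\|_\infty.\tag{14}
$$
Let $E$ be the closed set of prices for which the right side is at most $\Delta/2$.

**Step 2: some Gaussian gives $E$ probability at least one half.** The map $q\mapsto\mathsf E\,p^{q+\sigma\xi}$ is continuous and sends the polytope $B^\top\mathcal H$ into itself. By Brouwer's theorem it has a fixed point $\bar q$.

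At $q=\bar q+\sigma\xi$, every coordinate of $B(p^q-q)$ has mean zero. By (13), each is a $3\sigma J$-Lipschitz function of $\xi$. Applying (9) to these coordinates and their negatives gives
$$
\mathsf E\big[2tb\|B(p^q-q)\|_\infty\big]\le6tbJ\sigma\Gamma_M=\frac{6\chi\Delta}k\le\frac\Delta4 .
$$
By Markov's inequality, $\mathsf P(\bar q+\sigma\xi\in E)\ge1/2$.

**Step 3: some trial hits $E$.** By Lemma 4.1 (i), there is $\hat\lambda\in\mathcal H_k$ with
$$
\|B^\top\hat\lambda-\bar q\|^2/\sigma^2\le k\Gamma_M^2=2k\log(2M).
$$
A trial draws this multiplier with probability at least $(2M)^{-k}$. By Lemma 4.1 (ii), its price then lies in $E$ with probability at least $\frac14(2M)^{-2k}$. All trials miss $E$ with probability at most $e^{-3}<0.05$.

For $q\in E$, the contraction (7) and Lemma 2.1 (iii) yield a candidate with certificate at most $3\Delta/4$ after $C\log(2+1/\Delta)$ steps. The returned pair is at least as good. ∎

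We now prepare the proof of Theorem 2.3, with the parameters of Scheme II. Each $\phi_\lambda$ in (8) is a contraction with factor $\rho=\sqrt{1-\kappa^{-2}}$. Let $x^\lambda$ be its fixed point and $u^\lambda=\Pi_{\mathcal U}x^\lambda$. Then $\alpha A_\lambda(u^\lambda)=u^\lambda-x^\lambda$, so $u^\lambda$ solves the variational inequality for $A_\lambda$ on $\mathcal U$.

Put $S=\{x^\lambda:\lambda\in\mathcal H\}$ and $\delta=R/\sqrt k$. Although $S$ is curved, it obeys the same covering and width bounds as a polytope with $M+1$ vertices.

**Lemma 4.2.** *Under the assumptions of Theorem 2.3, the map $\lambda\mapsto x^\lambda$ is continuous, and:*

(i) *For each $\lambda\in\mathcal H$ there is $\hat\lambda\in\mathcal H_k$ with $\|x^\lambda-x^{\hat\lambda}\|\le\delta$.*

(ii) *$w(S)\le4\kappa^2R\,\Gamma_M$.*

*Proof.* Let $v=\sum_i(\lambda_i-\lambda'_i)a_i(u^\lambda)$. The two variational inequalities and (A5) give $\|u^\lambda-u^{\lambda'}\|\le\|v\|/\mu_\circ$. Since $\alpha\le1/\mu_\circ$,
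$$
\|x^\lambda-x^{\lambda'}\|\le\rho\|u^\lambda-u^{\lambda'}\|+\alpha\|v\|\le2\|v\|/\mu_\circ .
$$
This proves continuity and $\|x^\lambda-x^0\|\le R$. Together with Lemma 4.1 (i), it proves (i).

For (ii), let $\mathcal V$ be the set of $M+1$ vertices of $\mathcal H$. The map $\phi_\lambda$ is affine in $\lambda$ and $x^\lambda=\phi_\lambda(x^\lambda)$. Hence
$$
S\subset\operatorname{conv}\bigcup_{\lambda\in\mathcal V}\phi_\lambda(S).
$$
For $x\in S$ and $\lambda\in\mathcal V$ we have $\|\phi_\lambda(x)-x^0\|\le\rho R+\alpha bJ\ell\le2R$. So $f_\lambda(\xi)=\sup_{x\in S}\xi^\top(\phi_\lambda(x)-x^0)$ is $2R$-Lipschitz, and $\mathsf Ef_\lambda(\xi)\le\rho\,w(S)$ by (10). Now (9) gives
$$
w(S)\le\mathsf E\max_{\lambda\in\mathcal V}f_\lambda(\xi)\le\rho\,w(S)+2R\,\Gamma_M .
$$
The width is finite and $1-\rho\ge1/(2\kappa^2)$, which proves (ii). ∎

**Lemma 4.3.** *For all $x\in\mathbb R^d$ and $\lambda\in\mathcal H$, we have $\mathcal C^{\rm p}(\Pi_{\mathcal U}x,\lambda)\le\kappa^2\mu_\circ\|x-x^\lambda\|^2$.*

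*Proof.* Let $u=\Pi_{\mathcal U}x$. Since $(x-u)^\top(u-u^\lambda)\ge0$,
$$
\alpha A_\lambda(u^\lambda)^\top(u-u^\lambda)\le\big[(x-x^\lambda)-(u-u^\lambda)\big]^\top(u-u^\lambda)\le\tfrac14\|x-x^\lambda\|^2 .
$$
For $v\in\mathcal U$ we also have $A_\lambda(u^\lambda)^\top(u^\lambda-v)\le0$ and
$$
(A_\lambda(u)-A_\lambda(u^\lambda))^\top(u-v)-\frac\mu2\|u-v\|^2\le\frac{\beta^2}{2\mu}\|x-x^\lambda\|^2 .
$$
Combine the three bounds, using $\beta^2/\mu\le1/\alpha=\kappa^2\mu_\circ$. ∎

*Proof of Theorem 2.3.* The first stage can be run so that $\|\hat x^\lambda-x^\lambda\|\le\delta$ for all $\lambda\in\mathcal H_k$. This is the only property of these points that we use. By (9) and Lemma 4.2 (ii),
$$
w(K)\le w(S)+\delta\sqrt{2k\log(2M)}\le5\kappa^2R\,\Gamma_M .
$$

For $\lambda\in\mathcal H$, let $\bar x^\lambda=\Pi_Kx^\lambda$. By Lemma 4.2 (i), there is $\hat\lambda\in\mathcal H_k$ with $\|x^\lambda-\hat x^{\hat\lambda}\|\le2\delta$. Since $\hat x^{\hat\lambda}\in K$,
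$$
\|\bar x^\lambda-x^\lambda\|\le2\delta,\qquad\|\bar x^\lambda-\hat x^{\hat\lambda}\|\le2\delta.\tag{15}
$$

Define $X^\lambda=\Pi_K(\bar x^\lambda+\sigma\xi)$ and $U^\lambda=\Pi_{\mathcal U}X^\lambda$. The projection inequality gives $\|X^\lambda-\bar x^\lambda\|^2\le\sigma\xi^\top(X^\lambda-\bar x^\lambda)$. Hence $\mathsf E\|X^\lambda-\bar x^\lambda\|^2\le\sigma w(K)\le5\kappa^2\delta^2$. By (15) and Lemma 4.3, for every $\lambda\in\mathcal H$,
$$
\mathsf E\,\mathcal C^{\rm p}(U^\lambda,\lambda)\le\kappa^2\mu_\circ(\sqrt5\,\kappa+2)^2\delta^2\le\frac{72\chi'\Delta}k.\tag{16}
$$

The map $\bar c(\lambda)=\mathsf E\,c(U^\lambda)$ is continuous. By Brouwer's theorem, there is $\bar\lambda$ with $\bar\lambda=\Pi_{\mathcal H}(\bar\lambda+\bar c(\bar\lambda)-\eta\bar\lambda)$. Lemma 2.1 (iv) then applies to $\bar\lambda$ and $\bar c(\bar\lambda)$. Each $c_i(U^{\bar\lambda})$ is a $\sigma J\ell$-Lipschitz function of $\xi$, so (9) gives
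$$
\mathsf E\,\mathcal C^{\rm d}(U^{\bar\lambda},\bar\lambda)\le2b\sigma J\ell\,\Gamma_M\le\frac{4\chi'\Delta}k.\tag{17}
$$

The sum of (16) and (17) is at most $\Delta/4$. Thus $\bar x^{\bar\lambda}+\sigma\xi$ lies in the closed set
$$
E=\{x:\ \mathcal C(\Pi_{\mathcal U}\Pi_Kx,\bar\lambda)\le\Delta/2\}
$$
with probability at least $1/2$. Note that $4\delta^2/\sigma^2=8k\log(2M)$. By (15) and Lemma 4.1 (ii), each draw of Scheme II lands in $E$ with probability at least $\frac14(2M)^{-9k}$. All draws miss $E$ with probability at most $e^{-3}$. ∎

*Proof of Corollary 2.4.* First suppose that each signal in (4) is returned with error at most $\varepsilon$. Since $\sum_i\lambda_i\le b$ and $P$ is $1/t$-Lipschitz, every step of the contractions (7) and (8) is perturbed by at most $C\varepsilon$. So are their last iterates. The proofs above need these iterates only to accuracy $\Delta/C$, because $\delta\ge\Delta/C$ when $\Delta\le1$. The certificate is also evaluated to within $C\varepsilon$, uniformly in $\lambda$.

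Take $\varepsilon=\Delta/C$ small enough. Whenever a draw hits $E$, some candidate then has certificate at most $3\Delta/4$, and all certificates are evaluated to within $\Delta/8$. The returned pair has gap at most $\Delta$. In Scheme II the draws are independent of the first stage, so the bound on missing $E$ is unaffected.

To obtain such estimates, hold each input for $n$ steps and average the measured signals. By (A1), (A3) and (A4), each of the $2M+2$ measured signals has conditional second moment at most $C$ and conditional bias at most $C\varepsilon_m\le\varepsilon/2$. For the constraint values this follows from
$$
|g_i(\hat y)-g_i(y)|\le\|\nabla g_i(y)\|\|\hat y-y\|+\tfrac12L_\Xi\|\hat y-y\|^2 .
$$
By orthogonality of martingale differences and Chebyshev's inequality, an average has error above $\varepsilon$ with probability at most $C/(n\Delta^2)$. Take $n=CMN/\Delta^2$ and apply a union bound, so that all estimates are accurate with probability at least $0.95$. ∎

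Both lower bounds rest on the following fact. Put $\tau=1/100$.

**Lemma 4.4** (cf. [17, 18]). *There is an absolute constant $L_0\ge1$ such that, for all large $n$, some random $L_0$-Lipschitz map $T:\mathbb B^n\to\mathbb B^n$ has the following property. Any randomized algorithm making $Q\le e^{n\tau^2/8}$ evaluations of $T$ outputs $x\in\mathbb B^n$ with $\|T(x)-x\|\le\tau$ with probability at most $1/10$.*

*Proof.* We may take $Q=\lfloor e^{n\tau^2/8}\rfloor$. Let $\bar n=2Q+1$ and $\varrho=1/24$. Let $e(s)\in\mathbb R^{\bar n}$ be the piecewise linear path through the basis vectors, with $e(j)=e_j$, constant for $s\le1$ and for $s\ge\bar n$. Write $\operatorname{dist}(z)=\min_s\|z-e(s)\|_\infty$.

If $\operatorname{dist}(z)<4\varrho$, then some coordinate of $z$ exceeds $1/3$, and all but two consecutive coordinates are below $1/6$. On this open set define
$$
s(z)=\frac{\sum_jj\,(z_j-\frac14)_+}{\sum_j(z_j-\frac14)_+}.
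$$
Locally only two consecutive terms are present and the denominator exceeds $1/12$. So $s$ is locally Lipschitz in $\|\cdot\|_\infty$ with an absolute constant.

Let $\zeta(z)$ equal $2$ for $\operatorname{dist}(z)\le\varrho$ and $-2$ for $\operatorname{dist}(z)\ge2\varrho$. Let $\theta(z)$ equal $1$ for $\operatorname{dist}(z)\le2\varrho$ and $0$ for $\operatorname{dist}(z)\ge3\varrho$. Interpolate both linearly in $\operatorname{dist}(z)$, and set
$$
\Sigma(z)=(1-\theta(z))\,e_1+\theta(z)\,e\big(s(z)+\zeta(z)\big),
$$
with $\Sigma=e_1$ where $\theta=0$. This map takes values in the probability simplex. It is locally, and hence globally, Lipschitz from $\ell_\infty$ to $\ell_1$ with an absolute constant $L_0$. It has two further properties:

(a) If $z$ vanishes after coordinate $j\ge0$, then $\Sigma(z)$ vanishes after coordinate $j+2$.

(b) If $z_{\bar n}=0$, then $\|\Sigma(z)-z\|_\infty\ge\varrho$.

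Property (a) holds because $s(z)\le j$ wherever $s(z)$ is defined. For (b), suppose first that $\operatorname{dist}(z)\in[\varrho,2\varrho]\cup[3\varrho,\infty)$. Then $\Sigma(z)$ lies on the path and the claim follows. Otherwise choose $i$ with $z_i>1/3$, so that $i<\bar n$ and $|s(z)-i|\le1$. There are three cases.

- If $\operatorname{dist}(z)<\varrho$, then $\Sigma(z)=e(s(z)+2)$, whose $i$th coordinate is zero.
- If $2\varrho<\operatorname{dist}(z)<3\varrho$ and $i\ge2$, then both $e_1$ and $e(s(z)-2)$ have zero $i$th coordinate.
- If $2\varrho<\operatorname{dist}(z)<3\varrho$ and $i=1$, then $\Sigma(z)=e_1$ lies on the path.

This proves (b).

Now let $v_1,\dots,v_{\bar n}$ be independent and uniform on the unit sphere of $\mathbb R^n$. Define
$$
z_j(x)=(v_j^\top x-\tau)_+,\qquad T(x)=\sum_j\Sigma_j(z(x))\,v_j .
$$
Then $T$ is an $L_0$-Lipschitz self-map of $\mathbb B^n$. Suppose that $|v_i^\top v_j|\le\tau$ for all $i\ne j$ and that $\|T(x)-x\|\le\tau$. Then $|v_j^\top x-\Sigma_j(z(x))|\le2\tau$ for all $j$, so $\|z(x)-\Sigma(z(x))\|_\infty\le3\tau<\varrho$. By (b), $v_{\bar n}^\top x>\tau$.

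Fix the algorithm's random seed. Consider a modified run in which the $l$th query $x_l$ is answered after setting $z_j(x_l)=0$ for all $j>2l-2$, and let $x_{Q+1}$ be the output. By (a) and induction, $x_l$ depends only on $v_1,\dots,v_{2l-2}$. The standard spherical cap bound gives $\mathsf P(v_j^\top x_l>\tau)\le e^{-n\tau^2/2}$ for $j>2l-2$.

Outside an event of probability at most $2\bar n^2e^{-n\tau^2/2}\le18e^{-n\tau^2/4}$, none of these inequalities occurs and $|v_i^\top v_j|\le\tau$ for all $i\neq j$. The modified run then coincides with the true run and $v_{\bar n}^\top x_{Q+1}\le\tau$, so the algorithm fails. ∎

*Proof of Theorem 2.5.* The idea is that $M$ constraints sharing a multiplier budget $b$ can exert a force of size $bJ/(2\sqrt k)$ in every direction of a space whose dimension is of order $k\log M$. Put
$$
k=\Big\lfloor\frac{\tau\chi}{40L_0^2}\Big\rfloor,\qquad n_1=\big\lfloor\tfrac12\log_5M\big\rfloor,\qquad n=kn_1,\qquad a=\frac{L_\Phi}{L_0},\qquad R_0=\frac{bJa}{4\mu\sqrt k}.
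$$
For $C_0$ large, $n$ is at least an absolute constant times $\chi\log M$, and Lemma 4.4 applies in dimension $n$. Define the plant and cost by
$$
\mathcal U=R_0\mathbb B^n,\qquad y=au+\Phi,\qquad\Phi=-aR_0\,T(u/R_0),\qquad g_u=g_y=0 .
$$
The map $u\mapsto\Phi$ is $L_\Phi$-Lipschitz.

Split $y$ into $k$ blocks $y^{(j)}\in\mathbb R^{n_1}$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^{n_1}$ with $|\mathcal N|\le5^{n_1}\le\sqrt M$. Use the constraints
$$
g_{j,s}(y)=J\,s^\top y^{(j)}-\Delta/b,\qquad 1\le j\le k,\quad s\in\mathcal N,
$$
each repeated $\lfloor1+\eta b^2/\Delta\rfloor$ times. Since $k\le\chi$, there are at most $M$ of them. Add further copies to reach exactly $M$.

Assumptions (A1)–(A3) hold with constants independent of $M$ and $\Delta$, and (A5) holds with $\mu_\circ=\mu$. If $u/R_0$ is a fixed point of $T$, then $y=0$, so Slater's condition holds.

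Take any $(u,\lambda)\in\mathcal U\times\mathcal H$ and let $v=R_0T(u/R_0)$. Under $\mathcal D(u)$ the input $v$ gives output zero, so $\bar{\mathcal L}(v,\lambda;u)\le\frac\mu2\|v\|^2$. The input $u$ gives output $a(u-v)$, and some block has norm at least $a\|u-v\|/\sqrt k$. Hence some constraint has value at least $Ja\|u-v\|/(2\sqrt k)-\Delta/b$.

Let $\lambda'$ spread the mass $b$ evenly over the copies of this constraint. Then $\frac\eta2\|\lambda'\|^2\le\Delta/2$, and
$$
\operatorname{Gap}(u,\lambda)\ge\frac\mu2\big(\|u\|^2-\|v\|^2\big)+2\mu R_0\|u-v\|-\frac32\Delta\ \ge\ \mu R_0\|u-v\|-\frac32\Delta .
$$
If the gap is at most $\Delta$, then $x=u/R_0$ satisfies
$$
\|T(x)-x\|\le\frac{5\Delta}{2\mu R_0^2}=\frac{40kL_0^2}{\chi}\le\tau .
$$
One evaluation of $T$ determines $\mathcal D(u)$. By Lemma 4.4, the family requires $e^{n\tau^2/8}\ge M^{c_0\chi}$ deployments. ∎

*Proof of Theorem 2.6.* Put $a=L_\Phi/2$ and
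$$
\omega=\frac{(L_u+L_ba\|G\|)L_\nu}{\mu+L_ba^2}.
$$
The hypothesis $\mu(b)<0$ is equivalent to $\omega>1$. As in [7], we damp the map $T$. Let $s=\min\{1,(\omega-1)/L_0\}$ and $T_s=(1-s)I+sT$, which is an $\omega$-Lipschitz self-map of $\mathbb B^n$.

Write $u=(u_0,x)\in\mathcal U=[0,1]\times\mathbb B^n$, and define
$$
\Phi=-\frac{L_\nu}\omega T_s(x),\qquad y=(y_0,y')=\big(au_0,\ ax+\|G\|\Phi\big).
$$
With $\vartheta=1+\eta b+2L_\Xi L_\Phi^2$, take
$$
g_u=L_ux^\top\Phi+2b\vartheta u_0,\qquad g_y=\frac{L_y}2\|y'\|^2,\qquad g_1=\frac{L_\Xi}2\|y'\|^2+\vartheta\Big(1-\frac{2y_0}a\Big).
$$
Assumptions (A1)–(A3) hold uniformly in $n$. Since $\|y'\|\le\frac32L_\Phi$, every input with $u_0=1$ is strictly feasible.

Fix $u$, and hence $\Phi$. The function
$$
f(x')=\frac\mu2\|x'\|^2+L_u\Phi^\top x'+\frac{L_b}2\big\|ax'+\|G\|\Phi\big\|^2
$$
is $\mu$-strongly convex, and its minimizer is $T_s(x)$ by the choice of $\omega$. As $\vartheta\ge\eta b$, for every $\lambda\in[0,b]$ and $x'\in\mathbb B^n$,
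$$
\bar{\mathcal L}(u,b;u)\ge f(x)+b\vartheta-\frac\eta2b^2,\qquad\bar{\mathcal L}((0,x'),\lambda;u)\le f(x')+b\vartheta-\frac\eta2b^2 .
$$
Consequently,
$$
\operatorname{Gap}(u,\lambda)\ge f(x)-f(T_s(x))\ge\frac\mu2s^2\|x-T(x)\|^2 .
$$
Take $\Delta_0=\mu s^2\tau^2/2$ and apply Lemma 4.4, decreasing $c_0$ if necessary so that $c_0\le\tau^2/8$. ∎

## 5 Conclusions

Beyond the small-gain regime, the radius of the surrogate dual set governs how hard it is to reach performative stability. For many affine constraints, the logarithm of the worst-case number of deployments is of order $L_\Phi^2J^2b^2\log M/(\mu_\circ\Delta)$. For curved constraints, a dimension-free bound holds below the radius $b_\star$ and fails above it.

These are worst-case statements for a time-invariant plant. The constants have not been optimized, and the inputs tried during the search may violate the output constraints. We have not settled the case $b=b_\star$, nor whether $\kappa^4\ell^2$ in Theorem 2.3 can be replaced by $L_\Phi^2$.
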